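# A Cutting Plane Method for Solving Discontinuous Variational Inequalities with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on a polytope of $\mathbb R^n$ whose mapping is bounded and admits a dual (Minty) solution. No continuity is assumed. Two nested cutting plane loops generate points whose cluster points solve the convexified problem. With centers of gravity and normalized data, they find a $(\delta,\epsilon)$-solution in the sense of Goldstein in $O(n^2\ln(1/\epsilon)\ln(1/(\delta\epsilon)))$ evaluations of the mapping. On the cube, for $n\ge4$, $\epsilon\le1/18$ and $\delta\le\min\{\epsilon,cn^{-4}\}$, where $c>0$ is an absolute constant, we prove that this order is optimal, even among randomized algorithms.

**Keywords:** variational inequalities, cutting planes, Minty condition, point-to-set mappings, oracle complexity

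## 1. Introduction. Notation and definitions

Marcotte and Zhu [13] proved that an analytic center cutting plane method has a subsequence converging to a solution of a variational inequality, provided that the mapping is Lipschitz continuous and the dual problem is solvable. Under the same two hypotheses, Anagnostides et al. [1] have since obtained a running time polynomial in the dimension and in the logarithms of the inverse accuracy and of the Lipschitz constant. Soleymani et al. [14] allow point-to-set mappings, but they require a resolvent oracle, each call to which solves a regularized variational inequality.

In this paper we remove the continuity hypothesis and use only values of the mapping. We replace the line search of [13] by a second cutting plane loop. The resulting method converges for every bounded mapping with a dual solution and, with suitable centers, needs a number of evaluations polynomial in the dimension and in the logarithms of the inverse tolerances (Theorem 1 and Corollary 1). Nesting the two loops squares the familiar count $n\ln(1/\epsilon)$. We show that, for small tolerances $\delta\le\epsilon$, no algorithm can avoid this (Theorem 2).

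Throughout, $X=\{x\in\mathbb R^n:Ax\le b\}$ is a bounded polyhedron with nonempty interior and Euclidean diameter $D$. The mapping $F:X\to\mathbb R^n$ is bounded and not identically zero. We set

$$V=\sup\{\langle F(y),p-q\rangle:\ y,p,q\in X\}$$

and

$$F_\delta(x)=\operatorname{conv}\{F(y):y\in X,\ \|y-x\|\le\delta\},\qquad \hat F(x)=\bigcap_{\delta>0}\operatorname{cl}F_\delta(x).$$

The *primal solution set* $X_P^*$ consists of the points $x\in X$ for which some $g\in\hat F(x)$ satisfies

$$\langle g,p-x\rangle\ge0\qquad\forall p\in X. \tag{1}$$

If $F$ is continuous, then $\hat F(x)=\{F(x)\}$ and this is the usual definition. If $F$ is any selection of an upper semicontinuous mapping $T$ with compact convex values, then $\hat F(x)\subseteq T(x)$, so the points of $X_P^*$ solve the point-to-set variational inequality defined by $T$.

The *dual*, or *Minty*, *solution set* $X_D^*$ consists of the points $z\in X$ such that

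$$\langle F(y),y-z\rangle\ge0\qquad\forall y\in X. \tag{2}$$

Following the notion of approximate stationarity of [9, 16], we call $x\in X$ a *$(\delta,\epsilon)$-solution* if some $g\in F_\delta(x)$ satisfies

$$\langle g,x-p\rangle\le\epsilon\qquad\forall p\in X. \tag{3}$$

We only consider $0<\delta\le D$ and $0<\epsilon\le V$, since larger values add nothing.

## 2. A nested cutting plane algorithm

We begin with two known situations in which a discontinuous mapping has a dual solution. For the first, see [4].

**Proposition 1.** *The set $X_D^*$ is nonempty in each of the following cases:*

(i) *$F$ is pseudomonotone, that is, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in X$;*

(ii) *$F(y)$ is a Clarke subgradient at $y$ of a locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ that is nondecreasing along every ray issued from some $z\in X$.*

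**Proof:** (i) Consider the compact sets $C(y)=\{z\in X:\langle F(y),y-z\rangle\ge0\}$. If a convex combination $p$ of $y_1,\dots,y_k$ belonged to no $C(y_i)$, pseudomonotonicity would give $\langle F(p),y_i-p\rangle<0$ for all $i$, which is impossible. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $C(y)$ have a common point.

(ii) We have $\langle\nabla\varphi(y),y-z\rangle\ge0$ wherever the gradient exists. This inequality is preserved by limits and convex combinations of gradients. □

**Example 1.** Let $X=[-1,1]^2$ and $F(y)=(\operatorname{sign}y_1,1/2)$, with $\operatorname{sign}0=1$. This mapping is monotone, and the analytic center $x=0$ is not a solution. The projection of $x-F(x)$ on $X$ is $w=(-1,-1/2)$, and $\langle F(y),x-w\rangle=-3/4$ at every $y\ne x$ of the segment $[x,w]$. The line search of [13], which waits for this quantity to be positive, never ends. □

**Example 2.** Let $X=[0,1]$ and $F(y)=\operatorname{sign}(y-z)$, with $z\in[1/3,2/3]$ unknown. If $\delta=0$ and $\epsilon<1/3$, no point other than $z$ can satisfy (3), and finitely many evaluations cannot always locate $z$. A positive $\delta$ is therefore needed. □

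Our algorithm can be run with several kinds of centers. A *centering rule* is a deterministic procedure that proposes a point $p^0\in X$, is handed a nonzero vector $f^0$, proposes $p^1\in X$, and so on. After $k$ rounds it has defined the set

$$X^k=\{p\in X:\langle f^i,p-p^i\rangle\le0,\ 0\le i<k\}.$$

A nonincreasing integer-valued function $N$ on $(0,1/2]$ is a *cut bound* for the rule if, whatever vectors are handed to it, $X^k$ contains no translate of $\tau X$ once $k\ge N(\tau)$. We use three published results.

(a) *Approximate analytic centers* have a finite cut bound [7, 8]. This is the finite cut property on which [13] relies.

(b) A cut through the *center of gravity* retains at most the fraction $1-1/e$ of the volume [10]. Hence $N(\tau)=\lceil3n\ln(1/\tau)\rceil$ is a cut bound for this rule.

(c) If $X$ contains a ball of radius $r_0$, *Vaidya's method* has the cut bound $N(\tau)=O(n\ln(nD/(r_0\tau)))$ and uses polynomially many arithmetic operations [15, 12]. A trial point outside $X$ is answered by a violated inequality of $X$, without evaluating $F$.

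**Lemma 1.** *Suppose that the vectors $f^0,\dots,f^{k-1}$ handed to the rule are values of $F$. If $q\in X$ and $0<\gamma\le V/2$ satisfy $\langle f^i,p^i-q\rangle\ge\gamma$ for all $i<k$, then $k<N(\gamma/V)$.*

**Proof:** Put $\tau=\gamma/V$. For $p\in X$, the point $q+\tau(p-q)$ lies in $X$, and

$$\langle f^i,q+\tau(p-q)-p^i\rangle\le-\gamma+\tau V=0.$$

Thus $X^k$ contains a translate of $\tau X$. □

The next procedure takes the place of the line search. Given $x\in X$, it evaluates $F$ at points of the form

$$y(p)=x+\frac{\delta}{D}(p-x),\qquad p\in X,$$

all of which lie in $X$ and within distance $\delta$ of $x$.

**PROCEDURE SEARCH$(x,\delta,\epsilon)$**

**Step 0** (first trial). If $g=F(x)$ satisfies (3), **accept** $x$. Otherwise let $p$ maximize $\langle F(x),x-p\rangle$ over $X$. If $\langle F(y(p)),x-p\rangle\ge\epsilon/2$, **return** $G=F(y(p))$.

**Step 1.** Start a new copy of the centering rule and set $i=0$.

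**Step 2** (test for a cut). Let $p^i$ be the proposed point and $f^i=F(y(p^i))$. If $\langle f^i,x-p^i\rangle\ge\epsilon/2$, **return** $G=f^i$.

**Step 3** (test for a solution). If some convex combination $g$ of $f^0,\dots,f^i$ satisfies (3), **accept** $x$. Otherwise hand $f^i$ to the rule, increase $i$ by one and go to Step 2.

By duality, the test in Step 3 is a linear program. It succeeds if $f^i=0$, so only nonzero vectors are handed to the rule. An accepted point is a $(\delta,\epsilon)$-solution.

**Proposition 2.** *The procedure ends after at most $N(\epsilon/(2V))+2$ evaluations of $F$. It ends in Step 0, after at most two evaluations, if*

$$\|F(y)-F(x)\|\le\frac{\epsilon}{2D}\quad\text{for all }y\in X\text{ with }\|y-x\|\le\delta. \tag{4}$$

**Proof:** Suppose that $f^0,\dots,f^{k-1}$ have been handed to the rule, with $k\ge1$. Since the last test in Step 3 failed, the minimax theorem gives

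$$\max_{q\in X}\min_{i<k}\langle f^i,x-q\rangle=\min_{g\in\operatorname{conv}\{f^0,\dots,f^{k-1}\}}\max_{q\in X}\langle g,x-q\rangle>\epsilon .$$

Let $q$ attain the maximum on the left. Since the tests in Step 2 failed,

$$\langle f^i,p^i-q\rangle=\langle f^i,x-q\rangle-\langle f^i,x-p^i\rangle>\epsilon/2\qquad\forall i<k.$$

Lemma 1 yields $k<N(\epsilon/(2V))$. Step 2 is therefore executed at most $N(\epsilon/(2V))$ times, and Step 0 uses at most two evaluations.

Now assume (4). If $x$ is not accepted in Step 0, the point $p$ of that step satisfies

$$\langle F(y(p)),x-p\rangle\ge\langle F(x),x-p\rangle-\frac{\epsilon}{2D}\|x-p\|>\frac\epsilon2,$$

and a vector is returned. □

A returned vector separates $x$ from the dual solutions by a margin that depends only on $\delta$, $\epsilon$ and $D$.

**Proposition 3.** *If the procedure returns $G$, then $G\ne0$ and*

$$\langle G,x-z\rangle\ge\frac{\delta\epsilon}{2D}\qquad\forall z\in X_D^*. \tag{5}$$

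**Proof:** We have $G=F(y(p))$ for some $p\in X$ with $\langle G,x-p\rangle\ge\epsilon/2$, so $G\neq0$. By (2),

$$\langle G,x-z\rangle=\frac{\delta}{D}\langle G,x-p\rangle+\langle G,y(p)-z\rangle\ge\frac{\delta\epsilon}{2D}.\qquad\square$$

The ingredients of this construction have precedents. Taking the normal of the cut at a displaced point is the idea of [13]. Combining the margin of such a cut with a volume argument is the idea of [1], where continuity is also dispensed with for quasar-convex functions and a related class, for which no displacement is needed. Konnov's combined relaxation methods [11] converge for upper semicontinuous point-to-set mappings with a dual solution. They collect values of the mapping near the current point until a separating hyperplane appears, and then project on it. Another projection method for point-to-set mappings, under a continuity assumption, is given in [3]. We know of no bound logarithmic in the accuracy for these projection methods under dual solvability alone. Finally, Davis et al. [5] use an inner cutting plane loop to find descent directions for Lipschitz functions. Our inner loop plays the same role without an objective function.

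**NESTED CUTTING PLANE ALGORITHM**

**Step 0** (initialization). Choose positive nonincreasing sequences $\{\delta_j\}$ and $\{\epsilon_j\}$ that tend to zero, with $\delta_1\le D$ and $\epsilon_1\le V$. Start the centering rule and set $k=0$, $j=1$.

**Step 1** (center). Let $x^k$ be the point proposed by the rule.

**Step 2** (search). Call SEARCH$(x^k,\delta_j,\epsilon_j)$. If it accepts, record $\bar x^j=x^k$, increase $j$ by one and repeat Step 2.

**Step 3** (cutting plane). Otherwise hand the returned vector $G^k$ to the rule, which adds the cut $\langle G^k,x-x^k\rangle\le0$. Increase $k$ by one and go to Step 1. □

**Theorem 1.** *Let $F$ be bounded and $X_D^*$ nonempty, and let the centering rule have a cut bound $N$. For every $j$, the algorithm records a $(\delta_j,\epsilon_j)$-solution $\bar x^j$ after at most*

$$\left[N\!\left(\frac{\delta_j\epsilon_j}{2DV}\right)+j-1\right]\left[N\!\left(\frac{\epsilon_j}{2V}\right)+2\right] \tag{6}$$

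*evaluations of $F$. Every cluster point of the bounded sequence $\{\bar x^j\}$ belongs to $X_P^*$.*

**Proof:** Fix $z\in X_D^*$. By Proposition 3, each cut made before $\bar x^j$ is recorded satisfies

$$\langle G^k,x^k-z\rangle\ge\frac{\delta_j\epsilon_j}{2D}.$$

By Lemma 1, there are fewer than $N(\delta_j\epsilon_j/(2DV))$ such cuts. Each call to the procedure either produces a cut or records a point. Hence $\bar x^j$ is recorded, and the number of calls up to that moment is at most the first factor of (6). By Proposition 2, the second factor bounds the cost of each call.

Let $g^j\in F_{\delta_j}(\bar x^j)$ be the vector that certifies (3) at $\bar x^j$, and let $\bar x$ be a cluster point of $\{\bar x^j\}$. Since $F$ is bounded, there is a subsequence along which $\bar x^j\to\bar x$ and $g^j\to g$. For each $\delta>0$, the inclusion $F_{\delta_j}(\bar x^j)\subseteq F_\delta(\bar x)$ eventually holds along this subsequence, so $g\in\hat F(\bar x)$. Passing to the limit in (3) gives (1). □

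With analytic centers, Theorem 1 extends the convergence conclusion of [13] from Lipschitz mappings to all bounded ones. The other two rules give logarithmic bounds.

**Corollary 1.** *Let $F$ be bounded and $X_D^*$ nonempty. With centers of gravity, the algorithm finds a $(\delta,\epsilon)$-solution in*

$$O\!\left(n^2\,\ln\frac{2V}{\epsilon}\,\ln\frac{2DV}{\delta\epsilon}\right) \tag{7}$$

*evaluations. If (4) holds at every $x\in X$, it needs only $O(n\ln(2DV/(\delta\epsilon)))$ evaluations, and its output satisfies (3) with $g=F(x)$.*

*With Vaidya's method, the same bounds hold after the argument of each logarithm is multiplied by $nD/r_0$. The remaining work then consists of polynomially many arithmetic operations and at most one linear program per evaluation.*

**Proof:** Take $(\delta_1,\epsilon_1)=(\delta,\epsilon)$ and insert (b) or (c) in (6) with $j=1$. Under (4), every call ends in Step 0 of the procedure, so the second factor of (6) can be replaced by 2. □

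For an $L$-Lipschitz mapping, (4) holds whenever $\delta\le\epsilon/(2LD)$. The algorithm then has the order $n\ln(1/\epsilon)$ that the separation argument of [1] gives with an optimal centering rule. We claim no improvement in that case.

## 3. A matching lower bound

We now show that the two factors of (7) must be multiplied. In our instances, locating a solution requires a binary search in each of about $n/3$ coordinates. The outcome of each comparison is masked, and removing one mask requires finding a hidden point in dimension about $n/3$. We encode hidden points by binary strings, as in the string guessing technique of Braun et al. [2]. The masks are built so that they respect (2) and create no approximate solution.

Let $X=[-1,1]^n$ with $n\ge4$, and assume that

$$0<\epsilon\le1/18,\qquad0<\delta\le\min\{\epsilon,\ 4^{-34}n^{-4}\}. \tag{8}$$

Set

$$r=\left\lfloor\frac{n-1}3\right\rfloor,\qquad\ell=\left\lfloor\log_3\frac1{6\epsilon}\right\rfloor,\qquad h=\left\lfloor\log_4\frac1\delta\right\rfloor-1,$$

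$$\theta=\frac{3^{-\ell}}2,\qquad\rho=\frac{4^{-h}}2,\qquad W=\left\lfloor\frac{r\ell h}{32}\right\rfloor.$$

By (8), we have $\theta\ge3\epsilon$, $\rho\ge2\delta$, $h\ge32+2\log_2n$ and $1\le\ell\le2h$. Since $n\le2^{h/2}$ and $h^2\le2^{h/2}$, it follows that

$$W\ge r\ell h/64,\qquad48W\le nh^2\le2^h. \tag{9}$$

**Keys and masks.** Associate an interval $I_\omega$ with each binary word $\omega$ as follows. The empty word receives $[0,1]$, and $I_{\omega0}$, $I_{\omega1}$ are the left and right closed thirds of $I_\omega$. Let $m_\omega$ be the midpoint of $I_\omega$.

A *key* $S$ is a list of $r$ words of length $\ell$, which we read as one string of $r\ell$ bits. Let $a(S)\in[0,1]^r$ be the vector whose $j$th entry is the left endpoint of the interval of the $j$th word.

A pair $(\xi,u)\in\mathbb R\times\mathbb R^r$ determines a key, called its *guess*. The $j$th word of the guess is built one bit at a time: after the prefix $\omega$, the next bit is 1 if $u_j-m_\omega\xi\ge0$, and 0 otherwise.

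Suppose that the guess differs from $S$, and that the first mismatch occurs in word $j$ after the prefix $\omega$. Put $\sigma=1$ if the guessed bit is 1, and $\sigma=-1$ otherwise. The *mask* is the vector

$$H(\xi,u;S)=\sigma\,(-m_\omega,\ e_j)\in\mathbb R\times\mathbb R^r.$$

It satisfies

$$\langle H,(\xi,u)\rangle\ge0,\qquad\langle H,(1,a(S))\rangle\le-\theta. \tag{10}$$

The first inequality is the definition of the guessed bit. For the second, the true bit is the opposite one, so

$$\sigma\,(a(S)_j-m_\omega)\le-|I_\omega|/6\le-3^{-\ell}/2.$$

**The mappings.** Write the points of $X$ as $y=(\xi,u^0,u^1,v,w)$, where $\xi\in\mathbb R$, $u^0,u^1,v\in\mathbb R^r$, and $w$ collects the at most two remaining coordinates. The *cell* of a number $t\in[-1,1]$ is the integer $\kappa(t)=\lfloor t/\rho\rfloor$.

An instance is specified by the following *data of level $i$*, for $i=1,\dots,r$: a target cell $\kappa_i\in\{0,\dots,4^h-1\}$, and a key $S_{i,k}$ for each cell $k$.

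If $\kappa(v_i)=\kappa_i$ for all $i$, we set $F(y)=0$ and give $y$ the level $r+1$. Otherwise the *level* of $y$ is the first $i$ with $\kappa(v_i)\ne\kappa_i$. Write $k=\kappa(v_i)$, and let $u$ denote the block $u^0$ if $k$ is even and $u^1$ if $k$ is odd. There are two cases.

- If $|k-\kappa_i|\ge2$ and the guess of $(\xi,u)$ differs from $S_{i,k}$, we call $y$ *masked*. Then $F(y)$ equals $H(\xi,u;S_{i,k})$ in the coordinates $(\xi,u)$, and zero in the others.
- Otherwise $F(y)=\operatorname{sign}(k-\kappa_i)\,E_i$, where $E_i$ is the unit vector of the coordinate $v_i$.

Each such mapping is piecewise constant and satisfies $\|F(y)\|_1\le2$ and $\|F(y)\|\le\sqrt2$.

**Proposition 4.** *Every instance has a dual solution. If $x$ is a $(\delta,\epsilon)$-solution, then its $v$-coordinates satisfy $|\kappa(v_i)-\kappa_i|\le1$ for all $i$.*

**Proof:** Let $z$ have the coordinates $v_i=\rho\kappa_i\in[0,1/2)$, all its other coordinates being zero. At a masked point, (2) is the first inequality of (10). At an unmasked point of level $i\le r$, it reads

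$$\operatorname{sign}(\kappa(v_i)-\kappa_i)\,(v_i-\rho\kappa_i)\ge0,$$

which holds by the definition of $\kappa$. Thus $z\in X_D^*$.

Let $B=\{y\in X:\|y-x\|\le\delta\}$. Since $2\delta\le\rho$, the cells of the $v_i$-coordinates of any two points of $B$ differ by at most one. If $B$ contains a point of level $r+1$, the conclusion follows. We assume that it contains none, and prove that $x$ is not a $(\delta,\epsilon)$-solution.

First, $F$ cannot take both values $E_i$ and $-E_i$ on $B$, because the corresponding cells lie on opposite sides of $\kappa_i$.

Second, suppose that $B$ contains a masked point of level $i$. That point has $|\kappa(v_i)-\kappa_i|\ge2$, so every point of $B$ has $\kappa(v_i)\ne\kappa_i$, and hence level at most $i$. All the masked points of $B$ therefore have the same level. Their cells at that level take at most two consecutive values, so they involve at most one key for each of the blocks $u^0$ and $u^1$.

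These two observations allow us to define a point $p\in X$ as follows. Its $\xi$-coordinate is 1. Each block $u^0,u^1$ for which a key $S$ is involved equals $a(S)$. Its $v_i$-coordinate is $-\sigma$ if $F$ takes the value $\sigma E_i$ on $B$. All its other coordinates are zero.

If $y\in B$ is masked, (10) gives $\langle F(y),y-p\rangle\ge\theta$. If $F(y)=\sigma E_i$, then

$$\langle F(y),y-p\rangle=\sigma v_i+1\ge1-\rho\kappa_i>1/2\ge\theta.$$

Consequently,

$$\langle F(y),x-p\rangle\ge\theta-\sqrt2\,\delta\ge(3-\sqrt2)\,\epsilon>\epsilon\qquad\forall y\in B.$$

The same lower bound holds for every $g\in F_\delta(x)$, so (3) fails. □

Now draw all the target cells and all the keys independently and uniformly. Consider a deterministic algorithm that evaluates $F$ at $y^1,\dots,y^Q$, and let $y^t$ denote its output for every $t>Q$. Put $T_0=1$. For $1\le i\le r$, let $T_i$ be the first time $t$ at which

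$$|\kappa(v^t_l)-\kappa_l|\le1\qquad\text{for all }l\le i,$$

with $T_i=\infty$ if there is no such time. These times are nondecreasing in $i$. Call level $i$ *short* if $T_{i-1}<\infty$ and $T_i<T_{i-1}+W$.

**Proposition 5.** *Each level is short with probability at most $1/8$.*

**Proof:** Fix $i$ and condition on the data of the levels below $i$. Every point queried before time $T_{i-1}$ has level less than $i$. Hence $T_{i-1}$, and all the queries up to and including that time, are determined by the conditioned data. We may assume that $T_{i-1}$ is finite.

Call *window* the set of times $t$ with $T_{i-1}\le t<\min\{T_i,T_{i-1}+W\}$. A point queried in the window is of one of two kinds. It may have level less than $i$, and then its value is determined by the conditioned data. Otherwise it has level $i$ and its cell $k=\kappa(v_i)$ satisfies $|k-\kappa_i|\ge2$. We then call the query a *test* of cell $k$.

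A test compares a guess with $S_{i,k}$. If they differ, the answer depends only on the query and on the position of the first mismatch. If they agree, we say that the cell is *opened*, and the answer reveals $\operatorname{sign}(k-\kappa_i)$. Let $Z$ be the number of distinct cells opened in the window.

*Few cells are opened.* Condition also on $\kappa_i$. Let each test read the bits of its key in order, up to the first mismatch. The queries in the window are determined by the bits read so far, and the unread bits remain independent and uniform. Each newly read bit is therefore a mismatch with probability $1/2$, and a test reads at most two new bits in expectation. All $r\ell$ bits of the key of an opened cell have been read. Thus $r\ell\,\mathbb E Z\le2W$, and

$$\Pr(Z>h)\le\frac{2W}{r\ell h}\le\frac1{16}. \tag{11}$$

*Few openings rarely locate the target.* Condition instead on all the keys of level $i$, leaving $\kappa_i$ uniform. For each sequence in $\{-1,1\}^h$, simulate the algorithm from time $T_{i-1}$ for at most $W$ queries, in the following way. A query of level less than $i$ receives its true answer, and every other query is treated as a test. A newly opened cell receives the next sign of the sequence, and a cell opened again receives its previous sign. The simulation stops if it needs more than $h$ signs or if the algorithm is undefined on the answers given.

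These simulations do not depend on $\kappa_i$, and together they contain at most $2^hW$ queries. If level $i$ is short and $Z\le h$, one of them agrees with the true run up to and including the query $y^{T_i}$. The target $\kappa_i$ is then within one of the cell $\kappa(v_i)$ of a simulated query. By (9),

$$\Pr(\text{level $i$ is short and }Z\le h)\le\frac{3\cdot2^hW}{4^h}\le\frac1{16}. \tag{12}$$

Adding (11) and (12) completes the proof. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge4$, let $\delta$ and $\epsilon$ satisfy (8), and let $\mathcal F$ be the class of mappings on $[-1,1]^n$ with $\|F(y)\|_1\le2$ for all $y$ and $X_D^*\ne\emptyset$. For every randomized algorithm that makes at most*

$$c_0\,n^2\ln(1/\epsilon)\ln(1/\delta)$$

*evaluations, there is a piecewise constant $F\in\mathcal F$ on which it outputs a $(\delta,\epsilon)$-solution with probability at most $1/4$.*

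*Consequently, in this range of parameters, the deterministic and the bounded-error randomized evaluation complexities of $\mathcal F$ are both $\Theta(n^2\ln(1/\epsilon)\ln(1/\delta))$.*

**Proof:** Consider first a deterministic algorithm with $Q\le rW/2$ evaluations, run on the random instance. If its output is a $(\delta,\epsilon)$-solution, Proposition 4 gives $T_r\le Q+1$, that is,

$$\sum_{i=1}^r(T_i-T_{i-1})\le rW/2.$$

Each level that is not short contributes at least $W$ to this sum, so at least $r/2$ levels are short. By Proposition 5, the expected number of short levels is at most $r/8$. Markov's inequality bounds the probability of success by $1/4$.

For a randomized algorithm, apply this bound to each outcome of its random choices and average. One of the finitely many instances then has success probability at most $1/4$. By (9),

$$rW/2\ge r^2\ell h/128.$$

Under (8), the numbers $r$, $\ell$ and $h$ are bounded below by positive absolute multiples of $n$, $\ln(1/\epsilon)$ and $\ln(1/\delta)$, respectively. This proves the lower bound.

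On $\mathcal F$ we have $V\le4$ and $D=2\sqrt n$. Under (8), the bound (7) is therefore $O(n^2\ln(1/\epsilon)\ln(1/\delta))$, and the algorithm that attains it is deterministic. □

## Notes

1. The upper bounds hold for all $0<\delta\le D$ and $0<\epsilon\le V$, but we prove optimality only in the range (8). In that range, the version that uses Vaidya's method is also of optimal order when $\epsilon\le1/n$.
2. Theorem 2 concerns the class of all mappings with a dual solution, which is the structural hypothesis of the main theorem of [13]. We do not claim it for the subclass of quasimonotone mappings.
3. The lemma used in Proposition 1 can be found in [6].
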